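# Communication cost of classically simulating biased two-outcome measurements on a maximally entangled state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classical bits and shared randomness reproduce the correlation of any two $\pm1$-valued observables $A$ and $B$ on an entangled state, but not their marginals. We find the price of the marginals in an exact simulation of the maximally entangled state of local dimension $N$, with $n=\log_2N$. For nonconstant observables of prescribed traces, bounded communication suffices if and only if $|\mathrm{tr}A|+|\mathrm{tr}B|\le2$, and then $O(n^2)$ bits of two-way communication are enough. The optimal average two-way cost is $N\xi^2(1-\xi)$, up to constant factors and an additive $O(n^4)$, where $\xi$ is the larger of the two marginal biases. We also simulate all two-outcome measurements on this state with $(1-\frac1{2\ln2}+o(1))N\simeq0.279\,N$ bits of one-way communication on average. Thus, the lower bound $2^n-1-n$ proposed by Montina for the average cost has the right order of growth, but is false for large $n$.

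---

The statistics of two binary measurements consist of two marginals and one correlation. Each party can sample its own marginal without help, so one might expect the whole cost of a classical simulation to come from the correlation. In high dimension the opposite happens. The correlation alone is cheap, and the difficulty is to reproduce it together with the marginals. How does the cost depend on their bias?

Toner and Bacon simulated projective measurements on one ebit with one bit [1]. For general measurements in local dimension $N$, the required communication is $\Omega(N)$ [2], and $O(N\log N)$ bits suffice on average [3], even in one direction [4]. Regev and Toner reproduced the correlation of two binary observables with two bits in every dimension [5]. Their outputs are unbiased, so they obtained a full simulation of traceless observables on a maximally entangled state. They left nonuniform marginals open. In Ref. [6], Montina derived from the complex double cap conjecture the lower bound $2^n-1$ for a channel of $n$ qubits followed by a rank-1 measurement. He inferred that two-outcome measurements on $n$ ebits cost at least $2^n-1-n$ bits on average. Recently, de Gois, Santos and Vieira proved that bounded communication suffices for two qutrits, but not for rank-1 binary measurements on two maximally entangled ququarts [7]. These works treat zero bias and extreme bias. To our knowledge, the cost between them was unknown, and no bounded protocol was known for a full class of biased observables with $N>3$.

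In this article, we treat every bias on the maximally entangled state. Theorem 2 identifies all the ranks that admit a bounded protocol. Its negative half follows from Ref. [7], whereas its positive half is a new protocol, exponentially cheaper than the description of a state vector. Theorem 3 gives the average two-way cost for all ranks, up to constant factors and an additive $O(n^4)$. In particular, it proves without any conjecture that the average cost can be of order $2^n$. Theorem 4 limits how far this lower bound can be raised and disproves the value $2^n-1-n$. The channel bounds of Ref. [6] are not affected.

We begin with the geometric fact that replaces the double cap conjecture. Let $\mathcal G_r$ be the set of rank-$r$ projectors on $\mathbb C^N$, and let $\mathcal V$ be its invariant volume, normalized to one. Throughout, $N\ge2$ is any integer, $n=\log_2N$, and $C$ and all implied constants are universal.

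**Theorem 1.** *Let $r,s\ge1$ and $k=N-r-s\ge1$. Let $\mathcal A\subset\mathcal G_r$ and $\mathcal B\subset\mathcal G_s$ be measurable. If a uniformly random pair $(P,Q)$ with $PQ=0$ lies in $\mathcal A\times\mathcal B$ with probability zero, then*
$$\min\{\mathcal V(\mathcal A),\mathcal V(\mathcal B)\}\le e^{-k^2/(800N)}.$$

The exponent has the right order. For $r=s$ and a fixed unit vector $e$, the set $\{P:\langle e|P|e\rangle>1/2\}$ contains no orthogonal pair. Its volume is the probability of fewer than $r$ heads in $N-1$ fair tosses. For $r=1$, it is the complex double cap.

The proof raises the rank one step at a time, as in the derivation of the Erdős–Ko–Rado theorem from shadows [8]. A related stepwise spectral argument, for subspheres, appears in Ref. [9]. We use Borell's theorem [10]: if $G,G'$ are standard Gaussian vectors with correlation $\rho\ge0$, then half-spaces minimize $\Pr[G\in S,\,G'\notin S]$ among the sets $S$ of given Gaussian measure.

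**Proof.** For $r\le m\le N-s$, let $\mathcal U_m$ be the set of $m$-dimensional subspaces in which a uniformly random rank-$r$ projector belongs to $\mathcal A$ with positive probability. Let $\mu_m$ be its volume. Then
$$\mu_r=\mathcal V(\mathcal A),\qquad \mu_{N-s}\le1-\mathcal V(\mathcal B).$$
Fix $m>r$. Let $G$ be a standard complex Gaussian $N\times m$ matrix, and let $f(G)$ indicate that its column span is in $\mathcal U_m$. Denote by $E_1$ the average over the first column. Almost every hyperplane of a subspace outside $\mathcal U_m$ is outside $\mathcal U_{m-1}$. Hence $E_1f=1$ almost surely when the other columns span an element of $\mathcal U_{m-1}$, and
$$\mu_m-\mu_{m-1}\ge\|f\|^2-\|E_1f\|^2=\|(1-E_1)f\|^2. \tag{1}$$

The complex Hermite polynomials of bidegree $(d,d')$ span a copy of $\mathrm{Sym}^d\mathcal H\otimes\mathrm{Sym}^{d'}\overline{\mathcal H}$, where $\mathcal H=\mathbb C^N\otimes\mathbb C^m$. This space is preserved by $E_1$ and by the substitutions $G\to GU$ with $U$ unitary. Since $f$ is invariant under these substitutions, $f=\sum_df_d$, where $f_d$ is invariant and has bidegree $(d,d)$.

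For a unit vector $v\in\mathbb C^m$, let $\mathcal N_v$ be the sum of $1\otimes|v\rangle\langle v|$ over the $d$ factors $\mathcal H$. By invariance, its moments in $f_d$ can be averaged over $v$. We have $\mathbb E|v\rangle\langle v|=1/m$ and $\mathbb E|v\rangle\langle v|^{\otimes2}=(1+\mathrm{swap})/[m(m+1)]\le2/m^2$. Thus,
$$\langle f_d,\mathcal N_vf_d\rangle=\frac dm\|f_d\|^2,\qquad \|\mathcal N_vf_d\|^2\le\Big(\frac dm+\frac{2d^2}{m^2}\Big)\|f_d\|^2 .$$
If $v$ is the first basis vector, $\mathcal N_v$ counts the holomorphic degree in the first column, so $\mathcal N_vE_1=0$. The Cauchy–Schwarz inequality then gives
$$\|(1-E_1)f_d\|^2\ge\frac d{m+2d}\|f_d\|^2 .$$
With $\rho=\cos(N^{-1/2})$, we have $d/(m+2d)\ge\frac13\min(1,d/N)\ge\frac13(1-\rho^{2d})$. Furthermore, $\sum_d(1-\rho^{2d})\|f_d\|^2=\Pr[f(G)=1,f(G')=0]$.

Write $\mu_m=\Phi(z_m)$, where $\Phi$ is the normal distribution function. Equation (1) and Borell's theorem give
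$$\mu_m-\mu_{m-1}\ge\frac1{6\pi}\int_0^{1/\sqrt N}e^{-z_m^2/(1+\cos\theta)}\,d\theta .$$
In this range, $1/(1+\cos\theta)\le\frac12+\frac1{6N}$. If $|z_m|\le\sqrt N$, it follows that
$$\mu_m-\mu_{m-1}\ge\frac{e^{-1/6}e^{-z_m^2/2}}{6\pi\sqrt N}\ge\frac{e^{1/10}e^{-z_m^2/2}}{10\sqrt{2\pi N}}\ge\Phi(z_m)-\Phi\Big(z_m-\frac1{10\sqrt N}\Big),$$
that is, $z_m-z_{m-1}\ge1/(10\sqrt N)$.

Put $a=k/(20\sqrt N)$. If both volumes exceeded $\Phi(-a)$, the nondecreasing sequence $z_m$ would stay in $(-a,a)$ and increase by at least $2a$. This is impossible, and $\Phi(-a)\le e^{-a^2/2}$. $\square$

We now describe the simulation problem. Alice receives $P\in\mathcal G_r$ and Bob receives $Q\in\mathcal G_s$, with $0<r,s<N$. They have to reproduce the measurements of $P$ and $Q^T$ on $N^{-1/2}\sum_i|ii\rangle$. Thus, their output bits must satisfy
$$\Pr(a=1)=\frac rN,\qquad\Pr(b=1)=\frac sN,\qquad\Pr(a=b=1)=\frac{\mathrm{tr}PQ}N. \tag{2}$$
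After relabelling outcomes and parties, we can assume $r\le s\le N/2$. For the observables $A=2P-1$ and $B=2Q-1$,
$$k\equiv N-r-s=\tfrac12\big(|\mathrm{tr}A|+|\mathrm{tr}B|\big).$$

The parties share an arbitrary random variable $X$, which includes all their private coins. Given $X$, they follow a binary communication tree, so that the transcripts are prefix-free. All the rules are measurable, and the protocol ends almost surely on every input. Communication is two-way unless stated otherwise. A protocol is *bounded* if the number of bits has a finite bound independent of $X$ and of the inputs. Its *average cost* is the expected number of bits, maximized over the inputs.

It is enough to make Bob toss one coin. Define
$$Q_1=Q,\quad Q_0=1-Q,\quad t_b=\frac{\mathrm{tr}PQ_b}r,\quad H_b=P+Q_b-1,\quad k_b=-\mathrm{tr}H_b .$$
Here $k_1=k$ and $0\le k_0=s-r\le k$. By *the coin* we mean a bit equal to $b$ with probability $t_b$.

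With probability $2r/N$, Alice outputs a shared uniform bit, and Bob copies it if the coin shows 1 and flips it otherwise. With probabilities $(s-r)/N$ and $k/N$, they output $(0,1)$ and $(0,0)$, respectively. This reproduces Eq. (2).

**Lemma 1.** *For any projectors $P,Q$, put $H=P+Q-1$, $k=-\mathrm{tr}H$ and $j=\mathrm{tr}PQ$. For a unit vector $e$, put $y=\langle e|H|e\rangle$ and $y_+=\max(y,0)$. Then*
$$\mathrm{tr}H^2=k+2j,\qquad\mathrm{tr}H^3=-k,\qquad j\ge y_+^2 . \tag{3}$$
*If $k\in\{0,1\}$ and $e$ is uniformly random, then*
$$j=\mathbb E\big[N(N+1)y_+^2+2kNy_+\big]. \tag{4}$$

For $N=3$ and rank 1, Eq. (4) is equivalent to the identity behind the qutrit protocol of Ref. [7].

**Proof.** We use the standard relations $HK=-KH$ and $H^2+K^2=1$, where $K=P-Q$ [11]. The second gives $\mathrm{tr}H^2=k+2j$. Together they show that $K$ maps the $\lambda$-eigenspace of $H$ bijectively onto the $(-\lambda)$-eigenspace whenever $|\lambda|<1$. Hence the multiplicity of $-1$ minus that of $+1$ is $k$. It follows that $\mathrm{tr}H^3=-k$ and that the squares of the positive eigenvalues sum to $j$. This proves Eq. (3).

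Let $k\in\{0,1\}$ and let $g$ be a standard complex Gaussian vector. Then $Y=\langle g|H|g\rangle=S-kW$, where $S$ is symmetric, $\mathbb ES^2=2j$, and $W$ is an independent exponential variable of mean one. Since
$$\int_0^\infty e^{-w}\big[(S-w)_+^2+2(S-w)_+\big]dw=S_+^2,$$
we have $\mathbb E[Y_+^2+2kY_+]=\mathbb ES_+^2=j$ in both cases. Integrating over $\|g\|$ gives Eq. (4). $\square$

**Theorem 2.** *For ranks $1\le r\le s\le N/2$, a bounded exact protocol exists if and only if $k\le1$, that is, $|\mathrm{tr}A|+|\mathrm{tr}B|\le2$. In this case, $O(n^2)$ bits of two-way communication suffice in every execution.*

The criterion is the same for one-way protocols, because Alice can send her whole strategy for a finite tree. As in Ref. [7], our protocol truncates a rejection sampler and compensates for the truncation in advance. The weighted choice of the test vector keeps the cost polynomial in $n$.

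**Proof.** We use the zero-slope lemma of Ref. [7] (Lemma B.2, as applied in Appendix C.3). Consider a bounded one-way protocol whose inputs are rays $\psi,\phi$ of $\mathbb C^4$. Let $F(t)$ be the probability of a given pair of outputs, averaged over the inputs with $|\langle\phi|\psi\rangle|^2=t$. The lemma states that $F(0)=0$ implies $F'(0)=0$.

If $k\ge2$, choose projectors $P',Q'$ of ranks $r-1,s-1$, orthogonal to each other and to a copy of $\mathbb C^4$. The inputs $P'+|\psi\rangle\langle\psi|$ and $Q'+|\phi\rangle\langle\phi|$ require $F(t)=t/N$ for the outputs $(1,1)$. Thus, there is no bounded protocol.

Now let $k\le1$. Then $k_0,k_1\in\{0,1\}$, $N-2r\le2$ and $r\ge N/4$. For a unit vector $e$, put
$$u=\langle e|P|e\rangle-\tfrac12,\qquad v^{(b)}=\langle e|Q_b|e\rangle-\tfrac12 .$$
Notice that $v^{(0)}=-v^{(1)}$ and $\langle e|H_b|e\rangle=u+v^{(b)}$. For random $e$, the variable $x=u+\frac12$ has the $\mathrm{Beta}(r,N-r)$ law, and similarly for Bob. Hence the means of $u^2$ and $(v^{(b)})^2$ are at most $1/(2N)$, and
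$$\mathbb E[x^3u]=\mathbb E[x^3]\,\frac{2r+3-N}{2(N+3)}\ge\frac1{320N}.$$

Fix $M=N^{30}$ unit vectors $e_i$ such that the mean of $|e_i\rangle\langle e_i|^{\otimes4}$ is within $M^{-1/2}$ of the uniform average in Hilbert–Schmidt norm. They exist because independent random vectors have mean square error at most $1/M$. The functions above are expectation values in $e^{\otimes4}$ of operators with Hilbert–Schmidt norm at most $N^2$. So their means over the list have error at most $N^{-13}$. For all inputs and every rotation of the list, we obtain
$$\frac1M\sum_iu_i^2\le\frac1N,\qquad\frac1M\sum_i(v_i^{(1)})^2\le\frac1N,\qquad\max_iu_i\ge2\gamma,$$
where $\gamma=1/(800N)$. Let $i^*$ be the first index with $u_{i^*}\ge2\gamma$. The integers
$$\alpha_i=1+\lceil N^2u_i^2\rceil,\qquad\beta_i=1+\lceil N^2(v_i^{(1)})^2\rceil$$
have means at most $2N$. Each use of the following two routines starts with a fresh shared uniformly random rotation of the list.

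In the *fallback*, Alice sends $i^*$. Bob outputs $b$ with probability equal to the fraction of $[-\gamma,\gamma]$ lying above $-v_{i^*}^{(b)}$. The two fractions sum to one. Let $\pi_b$ be the overall probability of $b$.

In a *trial*, a shared fair bit selects a party. If selected, Alice announces $i$ with probability $\alpha_i/(2NM)$, and otherwise declares failure. Bob does the same with $\beta_i$. They exchange $\alpha_i,\beta_i$ and put
$$w=\sqrt{\alpha_i+\beta_i}/N\ \ge\ \max\{|u_i|,|v_i^{(1)}|,1/N\}.$$
Thus, $i$ is chosen with probability $Nw^2/(4M)$. They draw a shared uniform bit $b$ and independent shared uniform numbers $\theta,\theta'\in[-w,w]$. With $O(1)$ bits, they test whether these numbers lie in the interval $I=(-v_i^{(b)},u_i)$, whose length is $\langle e_i|H_b|e_i\rangle_+$. The trial returns $b$ with probability
$$\frac12\,\mathbf 1[\theta,\theta'\in I]+\frac{k_b}{2(N+1)w}\,\mathbf 1[\theta\in I]\ \le1, \tag{5}$$
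and fails otherwise. On averaging, the factors $w$ cancel. By Eq. (4), the trial returns $b$ with probability $qt_b$, where $q=r/[64(N+1)]\ge1/384$.

We make one modification. If $i=i^*$, $|\theta|\le\gamma$ and $\gamma<\theta'<2\gamma$, the first term of Eq. (5) is dropped. In this region, $\theta,\theta'\in I$ holds exactly when $\theta>-v_{i^*}^{(b)}$. The probability of returning $b$ therefore decreases by $N\gamma^2\pi_b/(32M)$. It becomes
$$q(t_b-\eta\pi_b),\qquad\eta=\frac{N\gamma^2}{32Mq}.$$
The success probability $q(1-\eta)$ does not depend on the inputs, and $1/\eta$ is polynomial in $N$. Run $O(n)$ modified trials, so that all fail with a known probability $\zeta\le\eta$. If some trial succeeds, keep the first result with probability $(1-\eta)/(1-\zeta)$. In all other cases, use the fallback. The result is $b$ with probability $(t_b-\eta\pi_b)+\eta\pi_b=t_b$. Each trial and the fallback take $O(n)$ bits. $\square$

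We turn to the average cost. The next lemma is a two-outcome version of the refinement method of Ref. [4].

**Lemma 2.** *Alice holds a point $x$ of the unit ball of $\mathbb R^D$. Bob holds a $K$-Lipschitz function $\varphi$ on the ball, with $\varphi(x)\in[0,1]$. He can output 1 with probability exactly $\varphi(x)$ after receiving $O(D\log(2+K))$ bits on average.*

**Proof.** Let $\ell$ be a shared integer with $\Pr(\ell\ge l)=2^{-l}$ for $l\ge0$. Alice locates $x$ in successively finer nets. For $0\le l\le\ell$, this gives Bob nested intervals $[a_l,b_l]\subset[0,1]$ of length at most $4^{-l-2}$ containing $\varphi(x)$. The first net costs $O(D\log(2+K))$ bits, and each refinement costs $O(D)$. If $a_0\le1/2$, Bob outputs 1 with probability
$$a_0+\sum_{l=1}^\ell2^l(a_l-a_{l-1}).$$
Otherwise he uses the same expression with $b_l$. The sum has modulus at most $1/4$, so the expression lies in $[0,1]$. Its mean telescopes to $\varphi(x)$. $\square$

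Take a uniformly random unit vector $\psi$ in the range of $P$, and $\varphi(\psi)=\|Q\psi\|^2$. The lemma shows that the coin costs $O(N)$ bits for any ranks. To do better, we construct very accurate protocols and then remove their error.

**Lemma 3.** *Let $N$ be large. Suppose that Bob proposes a bit and then may confirm it, in such a way that for all $P\in\mathcal G_r$ and all his inputs $Q$:*

*(i) he proposes $b$ with probability at most $t_b+N^{-30}$;*

*(ii) he confirms with probability at least $1-N^{-7}$, and never confirms a $b$ with $t_b<N^{-20}$;*

*(iii) when he does not confirm, he knows with certainty a $b$ with $t_b\ge N^{-2}$.*

*Then the coin can be tossed exactly with $O(1)$ additional bits on average. A one-way protocol remains one-way.*

**Proof.** Let Bob output the proposal if it is confirmed, and the bit of (iii) otherwise. The probability $\pi_b$ of the output $b$ vanishes if $t_b<N^{-20}$, and it is always at most $(1+2N^{-5})t_b$.

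Now let Alice run this protocol on the nearest point $\tilde P$ of a fixed $N^{-30}$-net of $\mathcal G_r$ in Hilbert–Schmidt norm. This changes $t_b$ by at most $N^{-29}$. Hence the new probabilities satisfy $\tilde\pi_b\le(1+N^{-4})t_b$, where $t_b$ refers to the true input. With $\eta=N^{-3}$, the two inequalities give
$$\varphi\equiv[t_1-(1-\eta)\tilde\pi_1]/\eta\in[0,1].$$
The parties use this protocol with probability $1-\eta$. Otherwise Alice sends $\tilde P$. Then $\varphi$ is an affine function of $P$, known to Bob, with polynomial Lipschitz constant, and they apply Lemma 2. This branch costs $O(N^2n)$ bits and has probability $N^{-3}$. The total probability of 1 is $t_1$. $\square$

A *witness* for $b$ is a unit vector $e$ for which Bob is certain that $\langle e|H_b|e\rangle\ge N^{-9}$. He will confirm exactly when he has one. By Eq. (3), a witness implies $t_b\ge N^{-19}$, as required by (ii).

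Below, *negligible* means $O(N^{-40})$. Real numbers are truncated at $\pm N^2$ and sent with precision $N^{-100}$, using $O(n)$ bits. This changes the proposal probabilities negligibly, and a value above $2N^{-9}$ is always recognized as a witness. We use two estimators.

The first is a *sketch*, of the kind used for inner products in Ref. [12]. The parties share standard Gaussian elements $G_1,\dots,G_L$ of the Euclidean space of Hermitian matrices, and Alice sends the numbers $\mathrm{tr}\,G_iP$. By Eq. (3),
$$\frac1{2r}\Big[\frac1L\sum_i(\mathrm{tr}\,G_iH_b)^2-k_b\Big]$$
is an unbiased estimate of $t_b$. By the chi-square tail bound, its error is at most $\sigma$, except with probability $N^{-50}$, provided that
$$L\ge Cn\big[1+(\mathrm{tr}H_b^2)^2/(r\sigma)^2\big]. \tag{6}$$

The second is a *sample*. Alice sends $Cn$ independent uniform unit vectors $\psi_i$ in the range of $P$, using $O(Nn^2)$ bits. Let $Z_b$ be the mean of $\langle\psi_i|H_b|\psi_i\rangle=\|Q_b\psi_i\|^2$. Each term has expectation $t_b$ and, by Wick's formula, $l$th moment at most $l!\,t_b^l$. Bernstein's inequality gives $|Z_b-t_b|\le t_b/3$, except with probability $N^{-50}$. The sample contains a witness for $b$ whenever $Z_b\ge2N^{-9}$.

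For both estimators, clipping the exceptional values changes the mean negligibly if $C$ is large enough. A sketch is cheap but certifies nothing, whereas a sample is expensive. The following exchange finds a witness cheaply.

**Lemma 4.** *Let $N$ be large and let $H,k,j$ be as in Lemma 1. Suppose that the parties know $k\ge0$ and a number $J\in[1/32,N]$. With $O(1+k^2/J)$ bits they can agree on a unit vector $e$ with the following property. If $J\le j\le8J$, then $\langle e|H|e\rangle\ge N^{-3}$ with probability bounded below by a positive constant.*

**Proof.** Put
$$\kappa=k+1,\quad\lambda=\min(1,\kappa/J),\quad M=\lceil34\kappa^2/J\rceil,\quad\Delta=\sqrt{k+J}.$$
Let $g,g_1,\dots,g_M$ be shared independent standard complex Gaussian vectors. The parties will build a noisy version of $(1+\lambda H)g$.

Alice rounds $\langle g_i|P|g\rangle/\Delta+d_i$ to the nearest Gaussian integer $\alpha_i$. Bob rounds $\langle g_i|(1-Q)|g\rangle/\Delta+d_i'$ to $\beta_i$. The shared offsets $d_i,d_i'$ are independent and uniform in a unit square. Then
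$$z_i\equiv\Delta(\alpha_i-\beta_i-d_i+d_i')=\langle g_i|H|g\rangle+\nu_i .$$
Each $\nu_i$ is a sum of two centered uniform variables. These are independent of one another and of the Gaussians, and $\mathbb E|\nu_i|^2=\Delta^2/3$.

Assume $J\le j\le8J$. Since $\mathrm{tr}H^2\le16\Delta^2$, we have $\mathbb E\|\alpha-\beta\|^2=O(M)$. Except with an arbitrarily small constant probability, $\alpha-\beta$ lies in a ball of radius $C\sqrt M$, which contains $2^{O(M)}$ lattice points. As in Slepian–Wolf coding [13], Alice sends a random $O(M)$-bit hash of $\alpha$. Bob sends back a point $d$ of the ball such that $\beta+d$ matches the hash, or $0$ if there is none. Both use $d$ in place of $\alpha-\beta$. It is correct except with an arbitrarily small constant probability.

Consider the vector obtained from the correct difference,
$$x=g+\frac\lambda M\sum_iz_ig_i .$$
Given $g$, it has mean $(1+\lambda H)g$ and covariance $\lambda^2(\|Hg\|^2+\Delta^2/3)/M$ times the identity. By Eq. (3), the variable $F=\langle x|H|x\rangle$ has mean
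$$\mathbb EF=4\lambda j-k(1-\lambda)^2-\frac{k\lambda^2}M\Big(k+2j+\frac{\Delta^2}3\Big).$$
We have $k(1-\lambda)^2\le\lambda j$, since either $\lambda=1$ or $\lambda j\ge\kappa$. Because $\lambda\Delta^2\le2\kappa$, the last term is at most $34\lambda\kappa^2/M\le\lambda j$. Thus, $\mathbb EF\ge2\lambda j\ge1/16$. Also, $\mathbb E\|x\|^2=O(N^2)$.

Polynomials of degree at most 6 satisfy $\|\cdot\|_2\le C\|\cdot\|_1$ under every log-concave probability measure, in every dimension [14]. This applies to $F-\mathbb EF$ as a polynomial in the Gaussian and uniform variables. The Cauchy–Schwarz inequality, applied to its positive part, gives $\Pr(F\ge\mathbb EF)\ge1/(4C^2)$. By Markov's inequality, $\|x\|^2\le N^3/16$ except with probability $O(1/N)$. We take $e=x/\|x\|$ and choose the decoding error small enough. $\square$

**Theorem 3.** *For ranks $1\le r\le s\le N/2$, the optimal average cost $\mathcal C$ of an exact two-way protocol satisfies*
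$$\frac{rk^2}{600N^2}-2\ \le\ \mathcal C\ \le\ C\Big(\frac{rk^2}{N^2}+n^4\Big).$$

The larger marginal bias is $\xi=1-2r/N$, and $N\xi/2\le k\le N\xi$. Hence $rk^2/N^2$ is of order $N\xi^2(1-\xi)$. For $\xi\le1/2$, the average cost is polynomial in $n$ exactly when $\xi\le2^{-n/2}\mathrm{poly}(n)$.

**Proof.** For the lower bound, let $k\ge1$ and append the two outputs to the transcript. Given $X$, the inputs leading to a transcript form a product $\mathcal A\times\mathcal B$. The outputs $(1,1)$ are forbidden when $PQ=0$. Therefore, for almost every $X$, each of the countably many transcripts ending in $(1,1)$ satisfies the hypothesis of Theorem 1.

Now draw a uniformly random pair with $P\le Q$. Both projectors are uniform, so each such transcript has probability at most $e^{-k^2/(800N)}$ given $X$. Their total probability, averaged over $X$, is $r/N$. The mean length of a prefix-free code is at least its entropy, so that
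$$\mathcal C+2\ge\frac rN\cdot\frac{k^2}{800N\ln2}.$$

For the upper bound, recall that the coin is needed with probability $2r/N$. Lemma 2 gives $\mathcal C=O(r)$. This settles bounded $N$, and also $r<N/4$, where $k>N/4$. It remains to toss the coin with $O(k^2/N+n^4)$ bits for $r\ge N/4$ and large $N$. We verify the conditions of Lemma 3.

First, Bob estimates $t_1$ within $1/100$ by a sketch. The parties rename the values of the coin so that the estimate is at most $1/2$. They set $\delta=1$ and $\delta_*=(1+k/\sqrt N)/N$. The following loop maintains $t_1\le3\delta/4$, unless an estimate fails.

1. If $\delta\le\delta_*$, Alice sends a sample. Bob proposes 1 with probability $\min(1,Z_1/\delta)$, and 0 otherwise.
2. If $\delta>\delta_*$, Bob estimates $t_1$ within $\delta/8$ by a sketch. If the estimate is at least $\delta/4$, he obtains an independent estimate $\hat t$ of the same accuracy. He proposes 1 with probability $\hat t/\delta$, clipped to $[0,1]$, and 0 otherwise.
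3. If the first estimate of step 2 is below $\delta/4$, then with equal probabilities Bob proposes 0, or the parties halve $\delta$ and repeat.

When step 2 ends the loop, $\delta/8\le t_1\le3\delta/4$ and no clipping occurs, apart from negligible events. By backward induction, the loop started at a level $\delta\ge4t_1/3$ proposes 1 with probability $t_1/\delta$, up to a negligible error. This proves (i).

Level $\delta$ is reached with probability at most $\delta$. Since $\mathrm{tr}H_1^2\le k+2r\delta$, Eq. (6) shows that its sketches cost $O(n^2[1+k^2/(N\delta)^2])$ bits. The average cost of the loop is therefore
$$O\Big(n^2\Big[1+\frac{k^2}{N^2\delta_*}+N\delta_*\Big]\Big)=O\Big(n^2+\frac{n^2k}{\sqrt N}\Big)=O\Big(n^4+\frac{k^2}N\Big).$$

A proposal 1 from step 1 is confirmed by the sample, except with total probability $O(N^{-9})$. In the other cases, the parties apply Lemma 4 to $H_b$, where $b$ is the proposal. They take $J=r/8$ for $b=0$ and $J=r\delta/8$ for $b=1$. Unless an estimate has failed, $J\le rt_b\le8J$. After each attempt Alice sends $\langle e|P|e\rangle$, so that Bob can recognize a witness. They stop at the first witness or after $Cn$ attempts. The expected number of attempts is $O(1)$, and the failure probability is negligible.

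The confirmation of 0 costs $O(n+k^2/N)$ on average. The confirmation of 1 at level $\delta$ costs $O(n+k^2/(N\delta))$ and is needed with probability at most $\delta$. At most three levels satisfy $\delta/8\le t_1\le3\delta/4$, so it also contributes $O(n+k^2/N)$.

Condition (ii) follows. If no witness is found, Alice describes $P$ with $O(N^2n)$ bits, which gives (iii). Every execution takes $O(N^3)$ bits, so all the exceptional events contribute $o(1)$ to the average. Lemma 3 completes the proof. $\square$

Theorem 3 shows that some two-outcome measurements cost $\Omega(2^n)$ bits on average. Our last result bounds the constant, even when the ranks are not known in advance and Bob is silent.

**Theorem 4.** *All two-outcome measurements, projective or not, on the maximally entangled state of local dimension $N$ can be simulated exactly by a single one-way protocol of average cost at most*
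$$\Big(1-\frac1{2\ln2}+o(1)\Big)N\simeq0.2787\,N\qquad(N\to\infty).$$

The main message is the position of the first suitable vector in a shared list, a device due to Steiner [15]. It is short because the vector only has to be close to a subspace.

**Proof.** A two-outcome measurement is a mixture of projective ones, so we consider only these. Alice draws her outcome. Let $P$ now be the projector of the outcome obtained, and let $r=pN$ be its rank. Bob has to toss the coin $t_b=\mathrm{tr}(PQ_b)/r$, where $Q$ has any rank.

Put $\epsilon=n^{-3}$. If $p<\epsilon$, they use Lemma 2, which contributes $O(\epsilon N)$ to the average. If $p>1-\epsilon$, Alice replaces $P$ by a uniformly random subprojector of rank $\lfloor(1-\epsilon)N\rfloor$. This preserves the mean of $t_b$. Thus, we can assume $\epsilon\le p\le1-\epsilon$. Again we verify the conditions of Lemma 3.

Alice sends $r$ and two independent sketches of accuracy $\epsilon^4$, at cost $\mathrm{poly}(n)$. Bob obtains estimates $\tau_1$ and $\hat t_1$ of $t_1$, and puts $\tau_0=1-\tau_1$ and $\hat t_0=1-\hat t_1$. Define
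$$t_b'=\frac{\mathrm{tr}(1-P)Q_b}{N-r}=\frac{\mathrm{tr}Q_b-rt_b}{N-r}.$$
Substituting $\tau_b$ for $t_b$ gives an estimate $\tau_b'$ of accuracy $\epsilon^3$.

Let $U$ be shared and uniform in $[0,1]$, and put $V=(1-\epsilon)U$. If $U\le\epsilon$, Alice sends a sample, at average cost $O(\epsilon Nn^2)=o(N)$. Otherwise she finds the first vector $e$ in a shared list of independent uniform unit vectors such that
$$u\equiv\langle e|P|e\rangle\ge\frac1{1+V}. \tag{7}$$
She sends its position and $u$. Bob distinguishes two cases.

(a) Some $\tau_b$ is at most $\epsilon/2$. He names the values so that it is $\tau_1$. If $U>\epsilon$, he proposes 0. If $U\le\epsilon$, he proposes 1 with probability $\min(1,Z_1/\epsilon)$, and 0 otherwise.

(b) Both $\tau_b$ exceed $\epsilon/2$. He names the values so that $\tau_1+\tau_1'\le1$, and proposes 1 exactly when $U<\hat t_1$.

Apart from negligible events, $t_1\le3\epsilon/4$ and $Z_1\le\epsilon$ in case (a), whereas $\hat t_1\in[0,1]$ in case (b). Both estimators are unbiased, so (i) holds. If $U\le\epsilon$, the sample confirms the proposal, except with total probability $O(N^{-9})$.

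Let $U>\epsilon$. Given $u$, we have $e=\sqrt u\,\psi+\sqrt{1-u}\,\chi$, where $\psi$ and $\chi$ are independent uniform unit vectors in the ranges of $P$ and $1-P$. Both ranges have dimension at least $\epsilon N$. By concentration on the sphere, except with negligible probability,
$$\langle e|H_b|e\rangle\ge ut_b-(1-u)(1-t_b')-\epsilon^3\ge u\Gamma_b-\epsilon^3,\qquad\Gamma_b\equiv t_b-V(1-t_b').$$
We check that the proposed value has $\Gamma_b\ge\epsilon^2/3$ for large $N$.

- In case (a), $\Gamma_0\ge(1-3\epsilon/4)-(1-\epsilon)=\epsilon/4$.
- In case (b) with proposal 1, $\Gamma_1\ge U-\epsilon^4-V\ge\epsilon^2-\epsilon^4$.
- In case (b) with proposal 0, we have $1-t_0'=t_1'\le t_0+2\epsilon^3$ and $t_0\ge\epsilon/2-\epsilon^4$. Hence $\Gamma_0\ge\epsilon t_0-2\epsilon^3\ge\epsilon^2/3$.

Since $u\ge1/2$, the vector $e$ is a witness, and (ii) holds. Furthermore, $\langle e|(H_0+H_1)|e\rangle=2u-1\ge\epsilon/2$ always, and the same bound holds for any vector of a sample. By Eq. (3), Bob always knows a value with $t_b\ge\epsilon^2/(25N)$. This gives (iii).

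It remains to count the bits of the position. Let $h(p)$ be the binary entropy and $d(p\|\theta)$ the binary relative entropy, in nats. A uniform vector has $u\ge\theta$ with probability
$$\sum_{i<r}\binom{N-1}i\theta^i(1-\theta)^{N-1-i}\ \ge\ \frac p{N+1}\,e^{-Nd(p\|\theta)},$$
as the term $i=r-1$ shows. For $\theta<p$, we use the bound at $\theta=p$. A prefix-free code for a geometric position with success probability $q$ has mean length $\log_2(1/q)+O(\log\log(4/q))$. Averaging over $V$ in Eq. (7), the cost is at most $Nc(p)/\ln2+o(N)$, uniformly in $p$, where
$$c(p)=\int_0^{\min\{1,(1-p)/p\}}\big[\ln(1+V)-(1-p)\ln V-h(p)\big]dV=\begin{cases}2\ln2-p-h(p),&p\le\frac12,\\ p-1-\ln p,&p\ge\frac12.\end{cases}$$
Since $c$ is continuous, the replacement made for $p>1-\epsilon$ changes this by $o(N)$.

Finally, let Alice's two outcomes have probabilities $p\le1/2$ and $1-p$. Then
$$p\,c(p)+(1-p)\,c(1-p)=(2\ln2-1)p+p^2\ln p-(1-p)^2\ln(1-p).$$
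The derivative is $2[\ln2-h(p)]\ge0$. Thus, the maximum is attained at $p=1/2$ and equals $\ln2-1/2$. $\square$

Taking $r=s=\lfloor N/6\rfloor$ in Theorem 3, we obtain the following.

**Corollary.** *The optimal average cost of exactly simulating all two-outcome measurements on $n$ ebits lies between $(1/8100-o(1))\,2^n$ and $(1-\frac1{2\ln2}+o(1))\,2^n$, for both one-way and two-way protocols.*

The upper bound is below $2^n-1-n$ for large $n$. It is even below the value $0.293\times2^n$ that the reasoning of Ref. [6] would draw from its unconditional channel bound. This says nothing against the double cap conjecture. The step that fails is the conversion of an entanglement model into a channel model. To prepare $|\psi\rangle$, Alice selects a run in which her rank-1 outcome occurs, and conditioning on this event of probability $2^{-n}$ does not preserve the average cost. Indeed, Lemma 2 simulates rank-1 measurements on $n$ ebits with only $O(1)$ bits on average. By Theorem 3, an average cost of order $2^n$ requires both ranks to be proportional to $2^n$.

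In conclusion, we have found how the marginals govern the exact simulation of binary projective measurements on a maximally entangled state. Bounded communication survives up to $|\mathrm{tr}A|+|\mathrm{tr}B|=2$ and no further. The average two-way cost grows as $2^n\xi^2(1-\xi)$, up to constant factors and an additive $O(n^4)$. We have not determined whether the $O(n^2)$ bits of Theorem 2 can be reduced to a constant, or whether $1-1/(2\ln2)$ is the optimal one-way constant.

---

[1] B. F. Toner and D. Bacon, Phys. Rev. Lett. **91**, 187904 (2003).

[2] G. Brassard, R. Cleve, and A. Tapp, Phys. Rev. Lett. **83**, 1874 (1999).

[3] S. Massar, D. Bacon, N. J. Cerf, and R. Cleve, Phys. Rev. A **63**, 052305 (2001).

[4] R. Castellano, P. Sekatski, and N. Brunner, arXiv:2610.19060.

[5] O. Regev and B. Toner, SIAM J. Comput. **39**, 1562 (2009).

[6] A. Montina, Phys. Rev. A **84**, 060303(R) (2011); arXiv:1110.5944.

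[7] C. de Gois, T. S. R. Santos, and C. Vieira, arXiv:2609.04182.

[8] D. E. Daykin, J. Combin. Theory A **17**, 254 (1974).

[9] B. Klartag and O. Regev, Proc. 43rd ACM STOC, 31 (2011).

[10] C. Borell, Z. Wahrsch. Verw. Gebiete **70**, 1 (1985).

[11] J. Avron, R. Seiler, and B. Simon, J. Funct. Anal. **120**, 220 (1994).

[12] I. Kremer, N. Nisan, and D. Ron, Comput. Complexity **8**, 21 (1999).

[13] D. Slepian and J. K. Wolf, IEEE Trans. Inf. Theory **19**, 471 (1973).

[14] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).

[15] M. Steiner, Phys. Lett. A **270**, 239 (2000).
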